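# Universal gradient methods with the optimal number of proximal steps

Claude

*Autonomous unpublished manuscript*

**Abstract** Nesterov's universal fast gradient method minimizes a composite function $f+\Psi$, where the gradient of $f$ is Hölder continuous with an unknown exponent $\nu\in[0,1]$. It needs $O(\epsilon^{-2/(1+3\nu)})$ calls of the oracle of $f$, and as many proximal steps with $\Psi$. We show that in a Euclidean space, if $f$ can be evaluated everywhere, the number of proximal steps can be reduced to $O(\epsilon^{-1/(1+\nu)})$ while the number of oracle calls keeps its optimal order. The new method needs no smoothness parameters and no bound on the distance to the solution, and its bounds contain no logarithmic factors. We prove that the new exponent is optimal for every $\nu$. We also give a projection-free version which needs, up to a doubly logarithmic factor, $O(\epsilon^{-2/(1+\nu)})$ linear minimizations.

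**Keywords** Convex optimization · Universal methods · Proximal complexity · Conditional gradients · Lower bounds

**Mathematics Subject Classification** 90C25 · 90C60 · 68Q25

## 1 Introduction

**Motivation** A first-order method for the composite problem

$$\min_x\ [\,f(x)+\Psi(x)\,]$$

performs two kinds of work. It calls the oracle of $f$, and it makes proximal steps with $\Psi$. The second kind is often the more expensive. A proximal step may be a singular value decomposition, a projection onto a polyhedron, or a round of communication between processors.

Let the gradient of $f$ be Hölder continuous with exponent $\nu$ and constant $M$. Let $R$ be the distance from the starting point to a solution, let $\epsilon$ be the required accuracy, and put

$$H=\frac{MR^{1+\nu}}{\epsilon}. \tag{1.1}$$

The main result of Nesterov [17, Theorem 3] is that one method, which knows none of $\nu$, $M$, $R$, solves the problem in $O(H^{2/(1+3\nu)})$ iterations. On average, an iteration contains a constant number of oracle calls and a constant number of proximal steps. For the oracle calls this bound is optimal [5,16]. These lower bounds, however, do not concern the proximal steps.

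The theorem has since been extended to sums of terms of different smoothness [4] and to general curvature bounds [19]. The line search has been removed [15], the constants have been improved [25], and recent methods also adapt to the growth of the objective without a prescribed accuracy [8,9]. Wu, Ouyang, Zhang and Luo [23] obtained a parameter-free version of Lan's gradient sliding [12], which separates the oracle calls of two black-box terms. None of these results makes the number of auxiliary problems involving $\Psi$, or the feasible set, smaller in order than the number of oracle calls.

Such a saving is known for $\nu=0$. The closest work to ours is that of Thekumparampil, Jain, Netrapalli and Oh [21]. They minimize a function with a known Lipschitz constant over a convex set by $O(\epsilon^{-2})$ subgradients and $O(\epsilon^{-1})$ Euclidean projections, evaluating the function also outside the set. Lan, Lee and Zhou [13] have a similar result for communication rounds. The exponent $1/(1+\nu)$ appears in the work of Xin and Deng [24] on $\ell_p$-regression, $p=1+\nu$. There it counts matrix–vector products, and the loss is smoothed by an explicit formula.

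In this paper we determine the number of proximal steps needed for a black-box function $f$ with any $\nu$, and we attain it by a universal method. The orders of the bounds are as follows.

| Method | Range of $\nu$ | Universal | Oracle calls | Proximal steps |
|---|---|---|---|---|
| Nesterov [17] | $[0,1]$ | yes | $H^{2/(1+3\nu)}$ | $H^{2/(1+3\nu)}$ |
| Thekumparampil et al. [21] | $\nu=0$ | no | $H^{2}$ | $H$ |
| Theorem 2 | $[0,1]$ | yes | $H^{2/(1+3\nu)}$ | $H^{1/(1+\nu)}$ |
| Lower bounds: [5,16], Theorem 4 | $[0,1]$ | | $H^{2/(1+3\nu)}$ | $H^{1/(1+\nu)}$ |

Thus we gain a power of $H$ over [17] for every $\nu<1$. To our knowledge, for $0<\nu<1$ the pair of upper bounds is new even if all parameters are known.

As in [21], we give $f$ and $\Psi$ separate copies of the variable, join the copies by a quadratic penalty, and apply sliding. Two further ingredients are needed. First, the error of the plain penalty depends on the size of the gradient, which leads only to $O(H)$ proximal steps. We therefore shift the penalty by the current affine minorant of $f$, in the spirit of the method of multipliers [6]. What remains of $f$ is nonnegative, and it is flat wherever it is small.

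Second, the right penalty coefficient is unknown. Restarting after each wrong guess could multiply the number of oracle calls by a logarithm. We let the coefficient decrease from a large value in such a way that the cost of merging the two copies stays proportional to the progress made. A wrong guess then wastes only one trial step.

The same construction works if $\Psi$ is accessible only through linear minimization. The known bounds for the number of such operations are $O(\epsilon^{-1/\nu})$ for conditional gradients [18] and $O(\epsilon^{-4/(1+3\nu)})$ for the universal version [20] of conditional gradient sliding [14]. Both methods use only feasible points. For $\nu=0$ with known parameters, the bound $O(\epsilon^{-2})$ is proved in [21]. We obtain the exponent $2/(1+\nu)$, which is smaller than $1/\nu$ and $4/(1+3\nu)$ for all $\nu<1$.

Our setting is narrower than that of [17] in two respects. The oracle of $f$ must be available outside the domain of $\Psi$, and we prove that some such access is necessary. Also, the norm is Euclidean, and we leave the case of general norms open. The absolute constants in our bounds are large, and we make no claim about practical performance.

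**Contents** In Sect. 2 we state the problem and analyze an inner method which works only with $f$. In Sect. 3 we use it to reduce a duality gap by a constant factor. Section 4 contains the main method and the main theorem. Section 5 treats linear minimization, and Sect. 6 gives the lower bounds.

**Notation** The space $E$ is finite-dimensional and Euclidean, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. An *oracle call* at $x$ returns $f(x)$ and a subgradient $\nabla f(x)$. A *proximal step* computes

$$\arg\min_{x}\ \Big\{\Psi(x)+\frac\beta2\|x-z\|^2\Big\}$$

for given $z\in E$ and $\beta>0$. Outside Sect. 5, an evaluation of $\Psi$ is also counted as a proximal step. A *minorant* of a function is an affine function which nowhere exceeds it. In all statements and proofs below, $O(\cdot)$ hides only absolute constants, independent of $\nu$.

## 2 Inner gradient method

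We study the problem

$$\min_{x\in E}\ \big[\,\tilde f(x)\stackrel{\rm def}{=}f(x)+\Psi(x)\,\big], \tag{2.1}$$

where $f:E\to\mathbb R$ is convex and $\Psi$ is proper, closed and convex. Constraints are included in $\Psi$. We fix a starting point $x_0$, assume that a solution $x^*$ exists, and put $R=\|x_0-x^*\|$.

**Assumption 1** There exist $\nu\in[0,1]$ and $M>0$ such that

$$\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|^\nu,\qquad x,y\in E,\ x\ne y. \tag{2.2}$$

Our methods do not use the pair $(\nu,M)$. Hence each bound holds for all valid pairs at once. Define

$$\gamma(\delta)=M^{\frac2{1+\nu}}\,\delta^{-\frac{1-\nu}{1+\nu}}\quad(\delta>0),\qquad \theta=\frac{1+\nu}{1+3\nu}\in[\tfrac12,1].$$

The next statement is a form of [17, Lemma 2].

**Lemma 1** *For all $x,y\in E$ and $\delta>0$,*

$$f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ \le\ \frac{M}{1+\nu}\|y-x\|^{1+\nu}\ \le\ \frac{\gamma(\delta)}2\|y-x\|^2+\frac\delta2. \tag{2.3}$$

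*Proof* The first inequality follows by integrating (2.2). For $t\ge0$, the weighted inequality of arithmetic and geometric means gives

$$Mt^{1+\nu}=(\gamma(\delta)t^2)^{\frac{1+\nu}2}\delta^{\frac{1-\nu}2}\le\tfrac{1+\nu}2\gamma(\delta)t^2+\tfrac{1-\nu}2\delta .$$

This implies the second one. □

In this section and the next, we fix numbers $\mu,\Delta>0$ and a minorant $\hat m$ of $f$. We write

$$h=f-\hat m,\qquad \kappa=\frac{\gamma(\Delta)}{\mu},\qquad \sigma=\frac1{80}. \tag{2.4}$$

The function $h$ is convex and nonnegative, and it satisfies (2.3). The number $\kappa$ appears only in the analysis.

The inner method is a piece of the method of similar triangles [3]. It raises the accumulated weight from $A$ to $A+a$ in $T$ equal steps.

> **Inner Gradient Method (IGM)**
>
> **Input.** Numbers $A\ge1$, $a>0$ and vectors $w,u,p\in E$. Define $\rho(x)=\frac{\mu}{8a}\|x-u\|^2-\langle p,x\rangle$.
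>
> **For** $T=1,2,4,\dots$ **do:**
>
> 1. Set $\alpha=a/T$, $A_t=A+t\alpha$, $w_0=w$, $u_0=u$, and $\psi_0(x)=\frac\mu8\|x-u\|^2$.
>
> 2. For $t=1,\dots,T$ compute
> $$x_t=\frac{A_{t-1}w_{t-1}+\alpha u_{t-1}}{A_t},\qquad \ell_t(x)=h(x_t)+\langle\nabla h(x_t),x-x_t\rangle,$$
> $$\psi_t=\psi_{t-1}+\alpha(\ell_t+\rho),\qquad u_t=\arg\min_{x\in E}\psi_t(x),\qquad w_t=\frac{A_{t-1}w_{t-1}+\alpha u_t}{A_t}.$$
>
> 3. Set $w_+=w_T$, $u_+=u_T$, $\bar u=\frac1T\sum_{t=1}^Tu_t$, and $\ell=\frac1T\sum_{t=1}^T\ell_t$. Return them if
> $$(A+a)h(w_+)+a\rho(\bar u)\le Ah(w)+\psi_T(u_+)+\sigma a\Delta. \tag{2.5}$$

The points $u_t$ are available in closed form, and $\Psi$ is not used.

**Lemma 2** *IGM stops after $O(1+a\kappa^\theta)$ oracle calls. The function $\ell$ is a minorant of $h$, we have $(A+a)w_+=Aw+a\bar u$, and for all $x\in E$*

$$\begin{aligned}&(A+a)h(w_+)+\frac\mu8\|\bar u-u\|^2+\frac\mu4\|x-u_+\|^2\\&\qquad\le Ah(w)+a\ell(x)+a\langle p,\bar u-x\rangle+\frac\mu4\|x-u\|^2+\sigma a\Delta .\end{aligned} \tag{2.6}$$

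*Proof* The claims on $\ell$ and $w_+$ follow from the definitions. Moreover,

$$\psi_T(x)=a[\ell(x)-\langle p,x\rangle]+\frac\mu4\|x-u\|^2=\psi_T(u_+)+\frac\mu4\|x-u_+\|^2 .$$

Hence (2.5) is equivalent to (2.6).

We show that (2.5) holds whenever $T\ge a(2\kappa/\sigma)^\theta$. In this case $\alpha^{1/\theta}\le\sigma/(2\kappa)$. Take $\delta=2\sigma\alpha\Delta$. Since $2\sigma\le1$ and $2-\frac{1-\nu}{1+\nu}=\frac1\theta$, we have

$$\gamma(\delta)\alpha^2\le\frac{\gamma(\Delta)}{2\sigma}\,\alpha^{1/\theta}\le\frac\mu4 .$$

Let $r_t=\|u_t-u_{t-1}\|$, so that $\|w_t-x_t\|=\alpha r_t/A_t$. Using (2.3), $A_t\ge1$ and $\ell_t\le h$, we get

$$\begin{aligned}A_th(w_t)&\le A_t\ell_t(w_t)+\frac M{1+\nu}(\alpha r_t)^{1+\nu}\\&\le A_{t-1}h(w_{t-1})+\alpha\ell_t(u_t)+\frac\mu8r_t^2+\sigma\alpha\Delta .\end{aligned}$$

The function $\psi_{t-1}$ is strongly convex with parameter at least $\mu/4$. Therefore

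$$\psi_t(u_t)\ge\psi_{t-1}(u_{t-1})+\frac\mu8r_t^2+\alpha\ell_t(u_t)+\alpha\rho(u_t).$$

Together, these inequalities give

$$A_th(w_t)+\alpha\rho(u_t)\le A_{t-1}h(w_{t-1})+\psi_t(u_t)-\psi_{t-1}(u_{t-1})+\sigma\alpha\Delta .$$

We sum over $t$ and use $\psi_0(u_0)=0$ and the convexity of $\rho$. This yields (2.5). One pass costs $O(T)$ calls and $T$ doubles between passes, so the bound on the calls follows. □

## 3 Universal gap reduction method

Let $\Theta$ be a proper closed convex function. Later it will be $\Psi$, with or without a quadratic term. Assume that we have points $\hat y\in\operatorname{dom}\Theta$ and $\hat v\in E$ such that

$$f(\hat y)+\Theta(\hat y)+\frac\mu2\|x-\hat v\|^2\le\hat m(x)+\Theta(x)+\Delta,\qquad x\in\operatorname{dom}\Theta. \tag{3.1}$$

In particular, $\hat m$ certifies that $\hat y$ minimizes $f+\Theta$ with accuracy $\Delta$. As in a phase of a level method [11], we look for a new point and a new minorant with a smaller gap.

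Put $q(x)=\hat m(x)+\Theta(x)+\Delta-f(\hat y)-\Theta(\hat y)$. Then $h+q$ differs from $f+\Theta$ by a constant, and

$$h\ge0,\qquad q(x)\ge\frac\mu2\|x-\hat v\|^2,\qquad h(\hat y)+q(\hat y)=\Delta. \tag{3.2}$$

The method below keeps a pair $(w,u)$ for $h$ and a pair $(y,v)$ for $q$. One pass of its loop is called a *trial*. The trials with the same value of $s$ form an *epoch*. We write $c_s=(s+1)(s+2)$.

> **Universal Gap Reduction Method (GRM)**
>
> **Initialization.** Set $A=1$, $y=w=\hat y$, $u=v=\hat v$, $S(x)\equiv0$, $P=b=0$, $s=0$, $j=1$.
>
> **While** $A<1/\sigma$ **do:**
>
> 1. Set $n=2^s$, $a=j/n^2$, $A_+=A+a$, $b_+=b+a$, and
> $$p=\frac{\mu}{8a^2}\big[A(y-w)+a(v-u)\big],\qquad \tau=\sigma a\Delta+\frac{\Delta}{13\,n\,c_s}.$$
>
> 2. Find $v_+\in\operatorname{dom}\Theta$ such that for all $x\in\operatorname{dom}\Theta$
> $$a\big[\langle p,v_+-x\rangle+q(v_+)-q(x)\big]+\frac\mu2\langle v_+-v,v_+-x\rangle\le\tau. \tag{3.3}$$
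> Set $y_+=(Ay+av_+)/A_+$.
>
> 3. Compute $(w_+,u_+,\bar u,\ell)$ by IGM with input $(A,a,w,u,p)$. Set
> $$S_+=S+a\ell,\qquad P_+=\frac{\mu}{16a^2}\|A_+(y_+-w_+)\|^2.$$
>
> 4. Check the inequality
> $$A_+[h(y_+)-h(w_+)]\le P_++\sigma b_+\Delta. \tag{3.4}$$
> If it holds, *accept*: replace $A,b,y,w,u,v,S,P$ by their trial values and increase $j$ by one.
> Otherwise, *reject*: set $w=y$, $P=b=0$, $j=1$, and increase $s$ by one.
>
> **Output.** The point $y$ and the function $m=\hat m+S/A$.

Condition (3.3) holds, even with $\tau=0$, for the minimizer of

$$\chi(x)=a[\langle p,x\rangle+q(x)]+\frac\mu4\|x-v\|^2. \tag{3.5}$$

The tolerance $\tau$ is needed only in Sect. 5.

For $x\in\operatorname{dom}\Theta$, define the potential

$$W(x)=A[h(w)+q(y)]+P+\frac\mu4\|x-u\|^2+\frac\mu4\|x-v\|^2 .$$

Let $W_+(x)$ be the same expression in the trial values.

**Lemma 3** *In every trial, accepted or not,*

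$$W_+(x)\le W(x)+a[\ell(x)+q(x)]+\sigma a\Delta+\tau,\qquad x\in\operatorname{dom}\Theta. \tag{3.6}$$

*Proof* Let $\omega=\mu/(8a^2)$, $z=A(y-w)$, $\hat z=z+a(v-u)$, and $z_+=A_+(y_+-w_+)$. Then $p=\omega\hat z$ and $z_+=z+a(v_+-\bar u)$.

We have $\frac\omega2\|z\|^2\le P$. Indeed, $z=0$ if $j=1$, and for $j>1$ the number $P$ was computed with a smaller value of $a$. By convexity,

$$\frac\omega2\|\hat z\|^2\le\frac\omega2\|z\|^2+\langle p,\hat z-z\rangle\le P+\langle p,\hat z-z\rangle .$$

Since $z_+-\hat z=a[(v_+-v)-(\bar u-u)]$, we obtain

$$\begin{aligned}P_+&=\frac\omega2\|\hat z\|^2+\langle p,z_+-\hat z\rangle+\frac\omega2\|z_+-\hat z\|^2\\&\le P+a\langle p,v_+-\bar u\rangle+\frac\mu8\|v_+-v\|^2+\frac\mu8\|\bar u-u\|^2 .\end{aligned} \tag{3.7}$$

Next, $2\langle v_+-v,v_+-x\rangle=\|v_+-v\|^2+\|x-v_+\|^2-\|x-v\|^2$. Thus (3.3) and the convexity of $q$ imply

$$\begin{aligned}&A_+q(y_+)+\frac\mu4\|v_+-v\|^2+\frac\mu4\|x-v_+\|^2\\&\qquad\le Aq(y)+aq(x)+a\langle p,x-v_+\rangle+\frac\mu4\|x-v\|^2+\tau .\end{aligned} \tag{3.8}$$

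We add (2.6), (3.7) and (3.8). The terms with $p$ cancel, and (3.6) follows. □

**Theorem 1** *Let (3.1) hold. Then GRM returns a point $y\in\operatorname{dom}\Theta$ and a minorant $m$ of $f$ such that*

$$f(y)+\Theta(y)\le m(x)+\Theta(x)+\frac\Delta{16},\qquad x\in\operatorname{dom}\Theta. \tag{3.9}$$

*Epoch $s$ contains at most $13\cdot2^s$ trials, and every epoch satisfies $4^s=O(1+\kappa)$. In total, the method makes $O(1+\kappa^{1/2})$ trials and $O(1+\kappa^\theta)$ oracle calls.*

*Proof* We first bound the length of an epoch. At the start of its $j$th trial,

$$\frac{j(j-1)}{2n^2}=b\le A-1<79.$$

Hence $j\le13n$ and $a\le13/n$.

The current variables always satisfy

$$A[h(y)-h(w)]\le P+\sigma b\Delta. \tag{3.10}$$

After an acceptance this is (3.4). At the start of an epoch both sides vanish. Now consider

$$U(x)=W(x)+\sigma b\Delta-S(x)-Aq(x)-3\sigma(A-1)\Delta .$$

Initially $U(x)\le\Delta$, by (3.2). The assignments made at a rejection do not increase $U(x)$, by (3.10). By Lemma 3, passing from the current values to the trial values increases $U(x)$ by at most

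$$\tau-\sigma a\Delta=\frac{\Delta}{13nc_s}.$$

An epoch has at most $13n$ trials, and $\sum_{s\ge0}1/c_s=1$. Therefore $U(x)\le2\Delta$, that is,

$$W(x)+\sigma b\Delta\le S(x)+Aq(x)+[2+3\sigma(A-1)]\Delta,\qquad x\in\operatorname{dom}\Theta. \tag{3.11}$$

This holds for the current values and also for the values of every trial.

Next we show that no trial is rejected when $n$ is large. Since $S_+\le(A_+-1)h\le A_+h$, relations (3.2) give $S_+(\hat y)+A_+q(\hat y)\le A_+\Delta$. All terms of $W_+$ are nonnegative. Thus (3.11) at $x=\hat y$ yields

$$A_+h(w_+)\le[A_++2+3\sigma(A_+-1)]\Delta\le3A_+\Delta .$$

Put $\eta=\sigma b_+/(4A_+)\in(0,1)$ and $d=(y_+-w_+)/\eta$. We apply (2.3) to $h$ with $\delta=\Delta$, at the point $w_+$ in the directions $\pm d$, and add the results:

$$h(w_++d)+h(w_+-d)\le2h(w_+)+\gamma(\Delta)\|d\|^2+\Delta .$$

Since $h(w_+-d)\ge0$ and $h(w_+)\le3\Delta$, we get

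$$h(w_++d)-h(w_+)\le4\Delta+\gamma(\Delta)\|d\|^2 .$$

Now $y_+=w_++\eta d$ and $b_+=\frac{j(j+1)}{2n^2}\ge\frac12n^2a^2$. By convexity of $h$,

$$\begin{aligned}A_+[h(y_+)-h(w_+)]&\le A_+\eta\,\big[4\Delta+\gamma(\Delta)\|d\|^2\big]\\&=\sigma b_+\Delta+\frac{4\gamma(\Delta)}{\sigma b_+}\|A_+(y_+-w_+)\|^2\ \le\ \sigma b_+\Delta+\frac{128\,\kappa}{\sigma n^2}\,P_+ .\end{aligned}$$

So a rejection is possible only if $n^2<128\kappa/\sigma$. Consequently the method stops, every epoch has $4^s=O(1+\kappa)$, and the number of trials is at most $\sum_s13\cdot2^s=O(1+\kappa^{1/2})$.

At termination $A\ge1/\sigma$. By (3.10) and (3.11),

$$h(y)+q(y)\le\frac{W(x)+\sigma b\Delta}{A}\le\frac{S(x)}A+q(x)+5\sigma\Delta .$$

This is (3.9). Since $S/A\le h$, the function $m$ is a minorant of $f$.

It remains to count the oracle calls. By Lemma 2, a trial costs $O(1+a\kappa^\theta)$ calls. The weights $a$ of the accepted trials sum to at most $79+13$. Each epoch has at most one rejected trial, so the weights of the rejected trials sum to at most $\sum_s13\cdot2^{-s}\le26$. The total number of calls is therefore $O(1+\kappa^{1/2}+\kappa^\theta)=O(1+\kappa^\theta)$. □

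## 4 Universal fast method with few proximal steps

We apply GRM to regularized problems and halve the regularization at each stage, as in the reduction of Allen-Zhu and Hazan [1]. Let

$$\xi(x)=\tfrac12\|x-x_0\|^2,\qquad\Psi_\mu=\Psi+\mu\xi .$$

For $y\in\operatorname{dom}\Psi$ and a minorant $m$ of $f$, define the gap

$$G_\mu(y,m)=f(y)+\Psi_\mu(y)-\min_x\,[m(x)+\Psi_\mu(x)].$$

The minimizer in this formula is found by one proximal step.

**Lemma 4** *Let $G=G_\mu(y,m)$. Then*

$$\tilde f(y)-\tilde f(x^*)\le G+\tfrac12\mu R^2, \tag{4.1}$$

$$\mu\xi(y)\le2G+\mu R^2, \tag{4.2}$$

$$G_{\mu/2}(y,m)\le6G+\tfrac32\mu R^2. \tag{4.3}$$

*Proof* For (4.1), bound the minimum in the definition of $G$ by the value at $x^*$.

Let $x_\mu$ minimize $\tilde f+\mu\xi$. Comparison with $x^*$ gives $\|x_\mu-x_0\|\le R$. Strong convexity and $m\le f$ give $\frac\mu2\|y-x_\mu\|^2\le G$. Since $\xi(y)\le\|y-x_\mu\|^2+\|x_\mu-x_0\|^2$, we obtain (4.2).

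Finally, take $x\in\operatorname{dom}\Psi$ and put $x'=\frac13x+\frac23y$. By convexity of $m+\Psi$,

$$\tilde f(y)+\mu\xi(y)-G\le m(x')+\Psi_\mu(x')\le\tfrac13[m(x)+\Psi(x)]+\tfrac23\tilde f(y)+\mu\xi(x').$$

The inequality $\|z+z'\|^2\le\frac32\|z\|^2+3\|z'\|^2$ shows that $3\xi(x')\le\frac12\xi(x)+4\xi(y)$. Hence

$$\tilde f(y)\le m(x)+\Psi_{\mu/2}(x)+3G+\mu\xi(y).$$

Thus $G_{\mu/2}(y,m)\le3G+\frac32\mu\xi(y)$, and (4.3) follows from (4.2). □

> **Universal Method with Few Proximal Steps (FPM)**
>
> **Initialization.** The input is $x_0$, an accuracy $\epsilon>0$, and any $L_0>0$. Let $m_0(x)=f(x_0)+\langle\nabla f(x_0),x-x_0\rangle$. Find the first $\mu_0\in\{L_0,2L_0,4L_0,\dots\}$ for which $y_0=\arg\min_x[m_0(x)+\Psi_{\mu_0}(x)]$ satisfies
> $$f(y_0)-m_0(y_0)\le\frac{\mu_0}4\xi(y_0)+\frac\epsilon8. \tag{4.4}$$
>
> **For** $k\ge1$ **do:**
>
> 1. Set $\mu_k=\mu_{k-1}/2$. Compute
> $$\hat v_k=\arg\min_x\,[m_{k-1}(x)+\Psi_{\mu_k}(x)],\qquad\Delta_k=\max\{G_{\mu_k}(y_{k-1},m_{k-1}),\,8\epsilon\}.$$
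>
> 2. Let $(y_k,m_k)$ be the output of GRM for $\Theta=\Psi_{\mu_k}$ and
> $$(\hat y,\hat m,\hat v,\mu,\Delta)=(y_{k-1},m_{k-1},\hat v_k,\mu_k,\Delta_k).$$
> In each trial, take for $v_+$ the minimizer of (3.5).

For this $\Theta$, minimizing (3.5) is one proximal step with $\Psi$. We can now prove the main result.

**Theorem 2** *Let Assumption 1 hold. Then FPM is well defined, and for all $k\ge0$*

$$\tilde f(y_k)-\tilde f(x^*)\le\max\Big\{\mu_kR^2,\frac\epsilon2\Big\}+\frac12\mu_kR^2. \tag{4.5}$$

*Put $\Lambda=1+|\log_2(\gamma(\epsilon)/L_0)|$. The method generates a point $y_k$ with $\tilde f(y_k)-\tilde f(x^*)\le\epsilon$ after at most*

$$O\bigg(\Big(\frac{MR^{1+\nu}}\epsilon\Big)^{\frac1{1+\nu}}+\Lambda\bigg)\quad\text{proximal steps} \tag{4.6}$$

*and*

$$O\bigg(\Big(\frac{MR^{1+\nu}}\epsilon\Big)^{\frac2{1+3\nu}}+\Lambda\bigg)\quad\text{oracle calls.} \tag{4.7}$$

*Proof* Apply (2.3) with $\delta=\epsilon/4$, and note that $\gamma(\epsilon/4)\le4\gamma(\epsilon)$. We see that (4.4) holds for every tested value which is at least $16\gamma(\epsilon)$. So the initialization costs $O(\Lambda)$ operations of each kind, and

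$$\mu_0\le\max\{L_0,32\gamma(\epsilon)\}. \tag{4.8}$$

Let $G_k=G_{\mu_k}(y_k,m_k)$ and $B_k=\max\{\mu_kR^2,\epsilon/2\}$. We prove by induction that $G_k\le B_k$. By the choice of $y_0$, (4.4) and (4.2),

$$G_0=f(y_0)-m_0(y_0)\le\tfrac12G_0+\tfrac14\mu_0R^2+\tfrac18\epsilon .$$

Hence $G_0\le\frac12\mu_0R^2+\frac14\epsilon\le B_0$.

Let $k\ge1$. Since $G_{k-1}\le B_{k-1}\le2B_k$, inequality (4.3) gives

$$G_{\mu_k}(y_{k-1},m_{k-1})\le12B_k+3\mu_kR^2\le15B_k .$$

Therefore $\Delta_k\le16B_k$. The function $m_{k-1}+\Psi_{\mu_k}$ is strongly convex with parameter $\mu_k$ and has minimizer $\hat v_k$, so (3.1) holds. Theorem 1 yields $G_k\le\Delta_k/16\le B_k$. This completes the induction, and (4.5) follows from (4.1).

Let $K$ be the first index with $\mu_KR^2\le\epsilon/2$. By (4.5), $y_K$ is an $\epsilon$-solution. If $K=0$, we are done. Otherwise $\mu_K>\epsilon/(4R^2)$. Put

$$Z=\frac{\gamma(\epsilon)R^2}{\epsilon}=\Big(\frac{MR^{1+\nu}}\epsilon\Big)^{\frac2{1+\nu}} .$$

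The function $\gamma$ is nonincreasing and $\Delta_k\ge\epsilon$. Hence at stage $k\le K$ the parameter $\kappa$ of (2.4) is at most

$$\frac{\gamma(\epsilon)}{\mu_k}\le4\cdot2^{k-K}Z .$$

We sum the bounds of Theorem 1 over the stages, using $\theta\ge\frac12$. This gives $O(K+Z^{1/2})$ proximal steps and $O(K+Z^\theta)$ oracle calls. Finally, by (4.8),

$$K\le\log_2\frac{4\mu_0R^2}\epsilon\le6+\Lambda+\log_2Z=O(\Lambda+Z^{1/2}).$$

Since $Z^{1/2}\le1+Z^\theta$, we obtain (4.6) and (4.7). □

The term $\Lambda$ is the additive price of a poor initial guess $L_0$. The oracle count in [17] has a term of the same kind. Both bounds refer to the same run, and each can be minimized separately over the valid pairs $(\nu,M)$.

If a bound $\bar R\ge R$ is available, we may stop as soon as $\mu_k\bar R^2\le\epsilon/2$. By (4.5), the output is then an $\epsilon$-solution. The same count gives (4.6) and (4.7) with $\bar R$ in place of $R$.

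## 5 Universal conditional gradient method

In this section, $\operatorname{dom}\Psi$ contains $x_0$ and has diameter at most a known number $D>0$. We do not use proximal steps. Instead we use values of $\Psi$ and *linear minimizations*, which find a minimizer of $\langle g,x\rangle+\Psi(x)$ for a given $g\in E$.

We satisfy (3.3) by the conditional gradient method, as in [14]. The following estimate is standard [7,18].

**Lemma 5** *Let $\Theta=\Psi$ and $v\in\operatorname{dom}\Psi$. A point satisfying (3.3) can be found by $O(1+\mu D^2/\tau)$ linear minimizations.*

*Proof* For $z\in\operatorname{dom}\Psi$, let $\Gamma(z)$ be the maximum over $x$ of the left-hand side of (3.3) with $v_+=z$. One linear minimization gives $\Gamma(z)$ and a maximizer $x(z)$. Define

$$z_0=v,\qquad z_{i+1}=z_i+t_i(x(z_i)-z_i),\qquad t_i=\frac2{i+2},$$

and let $e_i=\chi(z_i)-\min\chi$. By convexity,

$$e_i\le\Gamma(z_i),\qquad e_{i+1}\le e_i-t_i\Gamma(z_i)+\tfrac14\mu D^2t_i^2 .$$

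Induction gives $e_i\le\mu D^2/(i+2)$ for $i\ge1$. Now sum the second inequality over $I\le i\le2I$, where $I\ge1$. On this range $\sum t_i\ge1$ and $\sum t_i^2\le4/(I+2)$. Hence $\Gamma(z_i)\le2\mu D^2/(I+2)$ for some $i\le2I$. □

> **Universal Conditional Gradient Method (CGM)**
>
> **Initialization.** Let $m_0$ be the linearization of $f$ at $x_0$, let $y_0$ minimize $m_0+\Psi$, and set $\Delta_0=2[f(y_0)-m_0(y_0)]$.
>
> **For** $k\ge0$ **do:**
>
> 1. If $\Delta_k\le2\epsilon$, return $y_k$.
>
> 2. Let $(y_{k+1},m_{k+1})$ be the output of GRM for $\Theta=\Psi$ and
> $$(\hat y,\hat m,\hat v,\mu,\Delta)=(y_k,m_k,y_k,\Delta_k/D^2,\Delta_k),$$
> with $v_+$ computed by Lemma 5. Set $\Delta_{k+1}=\Delta_k/8$.

**Theorem 3** *Let Assumption 1 hold and put $\bar H=MD^{1+\nu}/\epsilon$. Then CGM returns an $\epsilon$-solution of (2.1) after $O(1+\bar H^{2/(1+3\nu)})$ oracle calls and*

$$O\Big(1+\bar H^{\frac2{1+\nu}}\ln\ln(16+\bar H)\Big) \tag{5.1}$$

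*linear minimizations.*

*Proof* We claim that $\tilde f(y_k)\le m_k(x)+\Psi(x)+\Delta_k/2$ on $\operatorname{dom}\Psi$. For $k=0$ this follows from the initialization. If it holds for $k$, then so does (3.1), because $\frac\mu2\|x-y_k\|^2\le\Delta_k/2$. Then (3.9) is the claim for $k+1$. Thus the returned point is an $\epsilon$-solution.

Consider one run of GRM. Here $\mu D^2=\Delta$, and $\tau\ge\frac{\sigma\Delta}{n^2}\big(j+\frac n{c_s}\big)$. So in epoch $s$

$$\sum_j\frac{\mu D^2}\tau\le\frac{n^2}\sigma\sum_{j=1}^{13n}\frac1{j+n/c_s}\le\frac{n^2}\sigma\ln(1+13c_s).$$

By Lemma 5, this epoch needs $O(4^s\ln(s+2))$ linear minimizations. By Theorem 1, the run needs $O((1+\kappa)\ln\ln(16+\kappa))$ linear minimizations and $O(1+\kappa^\theta)$ oracle calls.

At stage $k$ we have $\kappa=(MD^{1+\nu}/\Delta_k)^{2/(1+\nu)}$. By (2.3), $\Delta_0\le2MD^{1+\nu}$. Hence, over the stages which call GRM, $\kappa$ lies between $\frac14$ and $\bar H^{2/(1+\nu)}$, and it grows at least eightfold from one stage to the next. Summing the geometric series gives both bounds. □

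## 6 Lower complexity bounds

The order of the leading term of (4.7) is optimal by [5,16]. We now prove the same for (4.6). In this section $x_0=0$ unless stated otherwise. The methods are deterministic and may know $\nu$, $M$ and $R$.

We use the function $\varphi(t)=\|t\|^{1+\nu}/(1+\nu)$ on a Euclidean space, with $\nabla\varphi(0)=0$. It satisfies

$$\|\nabla\varphi(t)-\nabla\varphi(t')\|\le3\|t-t'\|^\nu. \tag{6.1}$$

This is clear for $t'=0$. If $0<\|t'\|\le\|t\|$, the left-hand side is at most

$$\|t\|^\nu-\|t'\|^\nu+\|t'\|^\nu\min\Big\{2,\frac{\|t-t'\|}{\|t'\|}\Big\}\le(1+2^{1-\nu})\|t-t'\|^\nu .$$

The next proof divides the links of a chain between two oracles. This idea comes from [2,22]. See [24] for a related bound on matrix–vector products.

**Theorem 4** *Let $\nu\in[0,1]$ and $M,R>0$. Suppose that a method makes at most $T$ operations, of which at most $k$ are proximal steps and the rest are oracle calls. Let $\dim E\ge T+2k+3$. Then there is a problem (2.1) satisfying (2.2), with $\Psi$ the indicator of a linear subspace and $\|x^*\|\le R$, on which the output $\hat x$ satisfies*

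$$\tilde f(\hat x)-\tilde f(x^*)\ge\frac{MR^{1+\nu}}{24\,(k+1)^{1+\nu}}. \tag{6.2}$$

*Proof* Let $K=k+1$ and $r=R/\sqrt{2K}$. For orthonormal vectors $a_1,b_1,\dots,a_K,b_K$, define $t(x)\in\mathbb R^K$ by

$$t_1(x)=r-\langle a_1,x\rangle,\qquad t_i(x)=\langle b_{i-1}-a_i,x\rangle,\quad i=2,\dots,K.$$

Let $f(x)=\frac M6\varphi(t(x))$, and let $\Psi$ be the indicator of

$$Q=\{x:\ \langle a_i-b_i,x\rangle=0,\ i=1,\dots,K\}.$$

The linear part of $t$ has orthogonal rows of length at most $\sqrt2$. So (6.1) implies (2.2). The point $x^*=r\sum_i(a_i+b_i)$ lies in $Q$, has norm $R$, and satisfies $f(x^*)=0$. A proximal step at $z$ returns the projection

$$z-\frac12\sum_{i=1}^K\langle a_i-b_i,z\rangle(a_i-b_i), \tag{6.3}$$

which also determines $\Psi(z)$.

We choose the vectors while the method runs. Each new vector is a unit vector orthogonal to the earlier vectors and to all points announced so far. The dimension allows this. We fix $a_1$ at the start. When the point of the $j$th proximal step is announced, we fix $b_j$ and $a_{j+1}$. When $\hat x$ is announced, we fix all remaining vectors, among them $b_K$.

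We check that each answer depends only on vectors which are already fixed. At the $j$th proximal step, the terms of (6.3) with $i>j$ vanish. At an oracle call made after exactly $j$ proximal steps, $t_i(x)=0$ for $i\ge j+2$. These coordinates contribute neither to $f(x)$ nor to $\nabla f(x)$. Thus all answers agree with the final problem.

If $\hat x\notin Q$, then (6.2) is trivial. Otherwise

$$\sum_{i=1}^Kt_i(\hat x)=r-\langle a_K,\hat x\rangle=r-\langle b_K,\hat x\rangle=r .$$

Hence $\|t(\hat x)\|\ge r/\sqrt K=R/(\sqrt2K)$, and (6.2) follows. □

Next we explain why FPM evaluates $f$ at points not produced by proximal steps. Call a method *confined* if each of its oracle calls, and its output, lies in the linear span of the points returned by the preceding proximal steps.

The fast gradient method of [17] is confined. So is any method which knows a feasible set $Q\ni0$ only through projections and must keep its oracle calls and its output in $Q$. Indeed, the convex hull of $0$ and the returned points is a feasible set consistent with all previous answers. The construction of Guzmán and Nemirovski [5] shows that such methods cannot save proximal steps.

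**Theorem 5** *Let $\nu\in[0,1]$, $M,R>0$, and $\dim E\ge2k+1$. Let $\Psi$ be the indicator of the ball $\{\|x\|\le R\}$. For every confined method with at most $k$ proximal steps and finitely many oracle calls, there is a convex function $f$ satisfying (2.2) such that*

$$\tilde f(\hat x)-\tilde f(x^*)\ge\frac{MR^{1+\nu}}{32\,(k+1)^{(1+3\nu)/2}} .$$

*Proof* Let $K=k+1$, $\lambda=R/(8K^{3/2})$, and $c=M\lambda^\nu/2$. For orthonormal vectors $a_1,\dots,a_K$ and $1\le j\le K$, put

$$g_j(z)=\max_{1\le i\le j}\,[\langle a_i,z\rangle-3\lambda i],\qquad f_j(x)=c\,\min_z\Big[g_j(z)+\frac1{2\lambda}\|z-x\|^2\Big].$$

Since $g_j$ has Lipschitz constant one, the minimizer $z$ is within distance $\lambda$ of $x$. The gradient $\nabla f_j(x)=c(x-z)/\lambda$ has norm at most $c$ and Lipschitz constant at most $c/\lambda$. Hence $f=f_K$ satisfies (2.2).

After $j-1$ proximal steps, we choose $a_j$ orthogonal to $a_1,\dots,a_{j-1}$ and to the returned points. Until the next proximal step, we answer with $f_j$. If the method stops early, we choose the remaining vectors by the same rule.

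A point $x$ queried after exactly $j-1$ proximal steps is orthogonal to $a_j,\dots,a_K$. So $g_K=g_j$ within distance $\lambda$ of $x$, and $f_K$ and $f_j$ have the same value and gradient at $x$. Thus all answers agree with $f$.

The output is orthogonal to $a_K$. Therefore

$$f(\hat x)\ge-c\Big(3\lambda K+\frac\lambda2\Big)\ge-\frac{cR}{2\sqrt K}.$$

At the feasible point $-\frac R{\sqrt K}\sum_ia_i$, the value of $f$ is at most $-cR/\sqrt K$. The error is thus at least $cR/(2\sqrt K)$, which gives the claim. □

Finally, consider methods which output a convex combination of $x_0$ and the results of $k$ linear minimizations. The sparsity argument of [7,10] applies to them. Take $K=k+1$, the standard simplex in $\mathbb R^{2K}$ with barycenter $\bar x$, a vertex $x_0$, and $f(x)=\frac M3\varphi(x-\bar x)$. Let every linear minimization return a vertex. Then the output has at least $K$ zero coordinates, so its error is at least $\frac M6(4K)^{-(1+\nu)/2}$. Hence the exponent in (5.1) is optimal for such methods. We do not know whether a universal method with the optimal number of oracle calls can avoid the doubly logarithmic factor.
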